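# The Optimal Discount Factor for the Stack Decoding of Random Tree Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the stack decoder with give-up and geometrically discounted Hamming cost that Bacınoğlu proposed for random linear tree codes. We consider the ensemble-average error probability on a binary symmetric channel of capacity $C$, at blocklength $n$ and any rate $0<R<C$. We show that the computational limit, minimized over all tree structures and all discount factors $\gamma$, is $n^{A(R)+o(1)}$ for an explicit $A(R)>1$. Without a discount the minimum is exponential in $n$, and we find its exponent. We also find a sharp threshold on $(1-\gamma)\log n$ above which no tree structure and no computational limit give reliable decoding. As $R\to C$, the degree $A(R)$ grows like $(C-R)^{-2}$. No other positive weighting of the Hamming cost gives vanishing error probability with a degree of smaller order.

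## I. Introduction

The stack algorithm [1], [2] is usually run with the Fano metric, whose increments take both signs. With nonnegative increments it has an additional guarantee: whatever it returns has the least cost in the whole tree. Bacınoğlu [3] used this guarantee to bound the error probability of irregular random tree codes under a hard limit $L$ on the number of node checks, and posed the problem of minimizing $L$. For the binary symmetric channel (BSC), [3] proposes charging $\gamma^{t-1}$ for a disagreement at time $t$, and compares $\gamma=1$ with $\gamma=0.9992$ numerically at $n=128$.

This leaves open what the discount can achieve. It shortens the search, because late channel errors no longer keep early wrong paths competitive. It also makes the decoder mismatched, because a wrong path that starts well may never be overtaken.

In this paper, we determine this tradeoff asymptotically for the random ensemble of [3] on the BSC, at every rate $0<R<C$. All results optimize over arbitrary tree structures.

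- Let $(1-\gamma)\log n\to\theta$. If $\theta$ exceeds an explicit threshold $\theta^*$, the error probability tends to one for every $L$. If $\theta<\theta^*$ and $n(1-\gamma)\to\infty$, the least limit satisfies $\log L\sim\Gamma(\theta)/(1-\gamma)$ for an explicit function $\Gamma$. Constant-rate structures suffice (Theorem 1).
- Optimizing $\gamma$ as well gives $L=n^{A(R)+o(1)}$ (Theorem 2).
- Near capacity, vanishing error probability requires a degree of order at least $(C-R)^{-2}$ for every sequence of positive weights. The geometric discount attains this order (Theorems 2 and 3).
- For $\gamma=1$, the least limit is exponential, with an exponent given by a one-line recursion (Theorem 4).

The closest classical results concern the Fano metric. There, the computation in an incorrect subtree has a Pareto tail with exponent $\rho$, where $R=E_0(\rho)/\rho$ and $E_0$ is Gallager's function [4], [5]. This corresponds to the degree $\max\{1,1/\rho\}$, which is of order $(C-R)^{-1}$. So the discount removes the exponential cost, but near capacity no weighted Hamming cost matches the Fano metric. Priority-first decoding with undiscounted nonnegative costs appears in [6], and its average complexity is bounded above in [7]. Guessing decoders with abandonment are analyzed in [8]. Search in random trees without a transmitted path is studied in [9], [10], and discounted branching random walks in [11]. We know of no earlier asymptotic analysis of the discounted decoder.

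Our converse borrows three ideas. The first, from [4], is that a short noise burst forces a long search. The second is the counting of branching particles along a prescribed trajectory; see, e.g., [12]. The third, from [13], is the use of concentration to strengthen a weak second-moment bound.

Section II describes the codes and the decoder. Section III contains the results and their proofs. Section IV evaluates the formulas, and Section V concludes.

## II. Descriptions

Logarithms are binary and $h$ is the binary entropy function. We fix a BSC with crossover probability $p\in(0,1/2)$ and capacity $C=1-h(p)$. The number $k$ of message bits satisfies $k/n\to R\in(0,C)$. "With high probability" (w.h.p.) means with probability tending to one. All converse arguments also apply along subsequences of $n$.

### A. Encoding

A *tree structure* is a nondecreasing integer function $s$ on $\{0,\dots,n\}$ with $s(0)=0$, $s(1)\ge1$ and $s(n)=k$. The entries $G_{tj}$ of the $n\times k$ generator matrix are independent fair bits for $j\le s(t)$, and zero otherwise. The message $\mathbf m$ is uniform. The receiver sees $G\mathbf m\oplus e$, where the $e_t$ are independent Bernoulli($p$) variables.

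Bit $j$ *arrives* at the first time $t$ with $s(t)\ge j$, and such a time is a *branching time*. We write $M=\max_t[s(t)-s(t-1)]$. The *constant-rate structure* with rate $r>R$ is $s(t)=\min\{k,\lceil rt\rceil\}$.

A *node at time $t$* is a message prefix of length $s(t)$. We label it by its difference $u\in\{0,1\}^{s(t)}$ from the transmitted prefix, so the correct path is zero. Its disagreement with the channel output at time $i\le t$ is
$$\xi_i(u)=e_i\oplus\bigoplus_{j\le s(i)}G_{ij}u_j .$$

### B. Decoding

Given positive weights $w_i$, let
$$d_t(u)=\sum_{i\le t}w_i\,\xi_i(u),\qquad D=d_n(0).$$
Except in Theorem 3, we take $w_i=\gamma^{i-1}$ with $\gamma\in(0,1]$. Up to a constant factor, this is the measure of [3]. The cost of a node $u$ is $d_t(u)$ at the last time $t$ at which $u$ is a node.

The decoder is the stack-based sequential decoding with give-up (SSDGU) algorithm of [3]. Its stack initially holds the children of the root. It repeatedly removes a cheapest node, returns it if it is a complete message, and otherwise inserts its children. Each inserted node counts as one *check*. The decoder gives up when the count exceeds $L$.

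Let $P_e$ be the probability, averaged over $G$, that $\mathbf m$ is not returned. Fix $\epsilon\in(0,1)$ and define
$$L_n(\gamma)=\min\{L: P_e\le\epsilon\text{ for some tree structure}\},\qquad L_n=\min_\gamma L_n(\gamma),$$
where $\min\emptyset=\infty$. We will use three facts.

**(F1)** If the decoder is correct, then no complete message costs less than $D$, every node $u$ at a time $t$ with $d_t(u)<D$ has been checked, and $L\ge2^M$. Indeed, the proper ancestors of such a node cost less than $D$, so they leave the stack before the correct message does. Also, all children of every correct node are checked.

**(F2)** The decoder is correct if every wrong message costs more than $D$ and
$$\sum_{t=1}^n\bigl|\{u\in\{0,1\}^{s(t)}:d_{t-1}(u)\le D\}\bigr|\le L .$$
Indeed, the stack always holds a correct node, so no node of cost above $D$ is expanded. This is the argument of [3, Theorem 1].

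**(F3)** We have $\operatorname{rank}G\le s(t)+n-t$. Hence $P_e\ge1-1/n$ unless
$$k-s(t)\le n-t+\log n\quad\text{for all }t. \tag{1}$$
We therefore assume (1) in all converse arguments.

Our achievability proofs use only (F2). Thus the results also hold if $P_e$ is replaced by the upper bound $D_{\rm E}$ of [3].

For $\gamma<1$, put $T=1/(1-\gamma)$ and define the *slack*
$$Z_t(u)=\frac{D-d_t(u)}{T\gamma^{t}},\qquad B_t=Z_t(0)=\frac1T\sum_{i>t}\gamma^{i-t-1}e_i .$$
It satisfies
$$Z_t=Z_{t-1}+\frac{Z_{t-1}-\xi_t}{T-1}. \tag{2}$$
A negative slack stays negative. By (F1), correct decoding requires checking every node with positive slack. A slack above $1$ forces an error, since the weights after time $t$ sum to less than $T\gamma^t$.

If $u$ follows the correct path through time $a-1$, then
$$Z_{a+\ell-1}(u)=\gamma^{-\ell}\Bigl(B_{a-1}-\frac1T\sum_{i=1}^{\ell}\gamma^{i-1}\xi_{a+i-1}(u)\Bigr). \tag{3}$$
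We call the sum in (3) the *window cost* of $u$.

## III. Main Results

Let
$$\Lambda(v)=\log(1-p+p2^v),\qquad \phi(\beta)=1-\log(1+2^{-\beta}).$$
The function $\Lambda(v)/v$ increases from $p$ to $1$ on $[0,\infty)$. Let $\alpha$ be its inverse.

Define $\delta\in(p,1/2)$ by $h(\delta)=1-R$. For $0<z<\delta$, the strictly concave function $\beta\mapsto\phi(\beta)-z\beta$ has maximum $1-h(z)>R$. The equation
$$\phi(\beta)-z\beta=R \tag{4}$$
therefore has two positive roots $\beta_-(z)<\beta_+(z)$. The first increases with $z$, the second decreases, and they meet at $z=\delta$. The first extends continuously to $z=0$. Define
$$I(b)=\int_p^b\alpha(z)\,dz,\qquad K(b)=\int_0^b\beta_-(z)\,dz,$$
$$J(b)=\min_{p\le z\le b}\Bigl[I(z)+\int_z^b\beta_+(y)\,dy\Bigr].$$
Informally, the slack of some path reaches $b$ near a given position with probability $2^{-TJ(b)}$. The noise supplies the slack $z$, and a lucky wrong path supplies the rest. A node with slack $b$ then causes about $2^{TK(b)}$ checks.

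The function $J$ is continuous on $[p,\delta]$, with $J(p)=0$ and $J\le I$. It is strictly increasing. Indeed, if $b<b'$, a minimizer $z$ for $J(b')$ gives $J(b')\ge J(b)+\int_b^{b'}\beta_+$ when $z\le b$, and $J(b')\ge I(z)>J(b)$ when $z>b$. Consequently, with $\theta^*=J(\delta)$, the function
$$\Gamma(\theta)=\theta+\max_{b\in[p,\delta]:\,J(b)\le\theta}\,[K(b)-J(b)]$$
is continuous on $[0,\theta^*]$. It satisfies $\Gamma(\theta)\ge\theta+K(p)$, with equality at $\theta=0$.

**Theorem 1.** *Let $\gamma=\gamma_n<1$ satisfy $(1-\gamma)\log n\to\theta\in[0,\infty]$.*

*(i) If $\theta>\theta^*$, then $P_e\to1$ for all tree structures and all limits, including $L=\infty$.*

*(ii) If $\theta<\theta^*$ and $n(1-\gamma)\to\infty$, then*
$$(1-\gamma)\log L_n(\gamma)\to\Gamma(\theta).$$
*For every $\eta>0$, a constant-rate structure achieves $P_e\to0$ with $\log L\le(\Gamma(\theta)+\eta)/(1-\gamma)$.*

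*(iii) If $\theta=\theta^*$, then $\liminf(1-\gamma)\log L_n(\gamma)\ge\Gamma(\theta^*)$.*

We prove achievability first, using two lemmas.

**Lemma 1.** *Let $B=T^{-1}\sum_{i\ge1}\gamma^{i-1}e_i$ for an infinite noise sequence. For $b\in[p,1)$, as $T\to\infty$,*
$$\Pr(B\ge b)=2^{-T(I(b)+o(1))}.$$

*Proof.* For every real $v$, convergence of Riemann sums gives
$$\frac1T\log\mathbb E\,2^{vTB}=\frac1T\sum_{i\ge0}\Lambda(v\gamma^i)\to\int_0^v\frac{\Lambda(y)}y\,dy .$$
The limit is differentiable, and its Legendre transform on $[p,1)$ is $I$. The Gärtner–Ellis theorem [14, Theorem 2.3.6] gives the claim. ∎

**Lemma 2.** *Use the constant-rate structure with rate $r>R$, and let $T\to\infty$ with $T=o(n)$. Let $b\in(p,\delta)$. Let $\beta$ be a positive continuous function on $[0,b]$, extended by constants outside it, such that*
$$\phi(\beta(z))-z\beta(z)>r\quad\text{on }[0,b]. \tag{5}$$
*Put $U(z)=\int_0^z\beta$. Let $S_t$ be the sum of $2^{TU(Z_t(u))}$ over the nonzero nodes $u$ at time $t$ with $Z_0(u),\dots,Z_{t-1}(u)\in[0,b]$. Then*
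$$\sum_{t=1}^n\mathbb ES_t\le n\,2^{T(\max_{p\le z\le b}[U(z)-I(z)]+o(1))},\qquad \mathbb ES_n\to0 .$$

*Proof.* Let $\xi$ be a fair bit and put $z'=z+(z-\xi)/(T-1)$. Uniformly on $[0,b]$, we have $T[U(z')-U(z)]=\beta(z)(z-\xi)+o(1)$. Also, $\mathbb E2^{-\beta\xi}=2^{-\phi(\beta)}$. So (5) gives an $\eta_0>0$ such that, for large $T$,
$$\mathbb E\,2^{TU(z')}\le2^{-r-\eta_0}\,2^{TU(z)}\quad\text{for }z\in[0,b]. \tag{6}$$

Let bit $j$ arrive at time $a$. At most $2^{r(t-a+1)}$ nodes at time $t\ge a$ have their first $1$ in position $j$. For each of them, $\xi_a,\dots,\xi_t$ are independent fair bits given $e$, and $Z_{a-1}=B_{a-1}$. By (2) and repeated use of (6), these nodes contribute at most
$$2^{-\eta_0(t-a+1)}\;\mathbb E\bigl[2^{TU(B_{a-1})}\mathbb I_{\{B_{a-1}\le b\}}\bigr]$$
to $\mathbb ES_t$.

The variable $B_{a-1}$ is stochastically smaller than $B$, and $U$ is increasing. Split $[p,b]$ into short intervals and apply Lemma 1 to each. This bounds the last expectation by $2^{T(\max[U-I]+o(1))}$, uniformly in $a$. Summing over $t\ge a$ and over $j$ proves the first claim.

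Every bit arrives by time $k/r+1$, so $n-a=\Omega(n)$. Hence $\mathbb ES_n\le n2^{O(T)-\Omega(n)}\to0$. ∎

*Proof of achievability in Theorem 1(ii).* Choose $b\in(p,\delta)$ with $J(b)>\theta$, and then
$$0<\eta<\min\{J(b)-\theta,\ \beta_+(b)-\beta_-(b)\}.$$
For some $r>R$, both of the functions
$$\beta_1(z)=\beta_+(\max\{z,p\})-\eta,\qquad \beta_2(z)=\beta_-(z)+\eta$$
satisfy (5). We use the constant-rate structure with this $r$. Note that $n=2^{T(\theta+o(1))}$.

We first show that w.h.p. no slack exceeds $b$. On the correct path this follows from Lemma 1 and a union bound, since $I(b)\ge J(b)>\theta$. For wrong paths, apply Lemma 2 with $\beta_1$. A nonzero node whose slack first exceeds $b$ at time $t$ contributes at least $2^{TU(b)}$ to $S_t$. By Markov's inequality, such a node exists with probability at most
$$n\,2^{-T(\min_{p\le z\le b}[I(z)+U(b)-U(z)]-o(1))}\le n\,2^{-T(J(b)-\eta-o(1))}\to0 .$$

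Now apply Lemma 2 with $\beta_2$. If no slack exceeds $b$, every nonzero node at time $t$ with $d_{t-1}(u)\le D$ appears in $S_t$. Its slack is at least $-1/(T-1)$, so it contributes at least a positive constant. Since $\mathbb ES_n\to0$, w.h.p. every wrong message costs more than $D$. By Markov's inequality, w.h.p. the sum in (F2) is at most
$$n+n\,2^{T(\max_{p\le z\le b}[K(z)-I(z)]+2\eta)}.$$
Finally, use $I\ge J$ and let $b\downarrow J^{-1}(\theta)$ and $\eta\downarrow0$. ∎

The converse must cover arbitrary tree structures. A *window* is an interval $\{a,\dots,a+\ell-1\}\subseteq\{1,\dots,n\}$. For a given window, write
$$\sigma(t)=s(a+t-1)-s(a-1).$$
The window is *$r$-good* if $\sigma(t)\ge rt$ for $1\le t\le\ell$. For $r>0$, such a window starts at a branching time.

**Lemma 3.** *Assume (1). For fixed $r\in(0,R)$, $\ell=o(n)$ and large $n$, there are $\Omega(n/(M\ell))$ disjoint $r$-good windows of length $\ell$, and there is at least one.*

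*Proof.* Scan from $a=1$ until $a>n-\ell+1$. If the window starting at $a$ is good, mark $a$ and advance by one. Otherwise, advance by some $t\le\ell$ with $\sigma(t)<rt$.

The scan passes at least $s(n-\ell)\ge Rn-o(n)$ arrivals. The unmarked steps pass at most $rn$ of them, and each marked step passes at most $M$. So $\Omega(n/M)$ times are marked. Keep the first marked time and every $\ell$th one after it. ∎

Now fix a window starting at a branching time $a$. Let $\mathcal U$ be the set of the $2^{\sigma(\ell)-1}$ nodes at time $a+\ell-1$ whose first $1$ is in position $j=s(a-1)+1$. The *pattern* of $u\in\mathcal U$ is $(\xi_a(u),\dots,\xi_{a+\ell-1}(u))$.

The patterns are determined by the rows of $G$ and the entries of $e$ inside the window. They are jointly independent of $e$, because $e_t$ enters them only through the fair bit $e_t\oplus G_{tj}$.

**Lemma 4.** *Let $q_1,\dots,q_\ell\in(0,1/2]$. Let $Q$ be the product of the Bernoulli($q_i$) laws, and put $\kappa(t)=\sum_{i\le t}(1-h(q_i))$.*

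*(a) If $\mathcal E\subseteq\{0,1\}^\ell$ has $Q(\mathcal E)\ge\eta>0$, there is a set $\mathcal T\subseteq\mathcal E$ such that the number $N$ of nodes of $\mathcal U$ with pattern in $\mathcal T$ satisfies*
$$\mathbb EN\ge2^{\sigma(\ell)-\kappa(\ell)-O(\sqrt\ell)},\qquad
\frac{\mathbb EN^2}{(\mathbb EN)^2}\le2^{\max_{0\le t\le\ell}[\kappa(t)-\sigma(t)]+O(\sqrt\ell)} .$$
*The implied constants depend only on $\eta$.*

*(b) Suppose that $\sigma(t)\ge\kappa(t)$ for all $t\le\ell$, and let $\gamma\in(0,1]$ and $y>0$. With probability at least $1-\exp(-2y^2/\ell)$, at least $2^{\sigma(\ell)-\kappa(\ell)-O(\sqrt\ell)}$ nodes of $\mathcal U$ have window cost at most*
$$\sum_{i\le\ell}\gamma^{i-1}q_i+O(\ell^{3/4})+y .$$
*Here the implied constants are absolute.*

*Proof.* (a) Put $H_t=t-\kappa(t)$ and $\Delta=2\sqrt{\ell/\eta}$. Let $\mathcal T$ consist of those $\xi\in\mathcal E$ with
$$|\log Q(\xi_{1:t})+H_t|\le\Delta\quad\text{for all }t.$$
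Under $Q$, each increment of $\log Q(\xi_{1:t})$ has variance at most $q_i\log^2q_i<2$. Kolmogorov's inequality gives $Q(\mathcal T)\ge\eta/2$, so
$$\pi:=2^{-\ell}|\mathcal T|\ge(\eta/2)\,2^{-\kappa(\ell)-\Delta}.$$
Each pattern is uniform, which proves the bound on $\mathbb EN$.

For $u,u'\in\mathcal U$, let $t\in\{0,\dots,\ell\}$ be the last step of the window at which their prefixes coincide. At most a fraction $2^{1-\sigma(t)}$ of the pairs have a given $t$. The two patterns agree in the first $t$ steps. Afterwards they are independent and uniform, because distinct nonzero binary linear forms are linearly independent.

A string of length $t$ has at most $2^{H_\ell-H_t+2\Delta}$ continuations in $\mathcal T$. So both patterns lie in $\mathcal T$ with probability at most $\pi2^{\kappa(t)-\kappa(\ell)+2\Delta}$. Therefore
$$\frac{\mathbb EN^2}{(\mathbb EN)^2}\le\frac4\eta\sum_{t=0}^\ell2^{\kappa(t)-\sigma(t)+3\Delta}.$$

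(b) Apply (a) to
$$\mathcal E=\Bigl\{\xi:\sum_i\gamma^{i-1}(\xi_i-q_i)\le\sqrt\ell\Bigr\}, \tag{7}$$
which has $Q(\mathcal E)\ge3/4$ by Chebyshev's inequality. Let $F$ be the $\lceil\mathbb EN/2\rceil$th smallest window cost in $\mathcal U$. The Paley–Zygmund inequality gives
$$\Pr\Bigl(F\le\sum_i\gamma^{i-1}q_i+\sqrt\ell\Bigr)\ge2^{-O(\sqrt\ell)}.$$
Changing one row of $G$ together with its noise bit changes every window cost, and hence $F$, by at most $1$. By the bounded-differences inequality [15], each of the events $F-\mathbb EF\ge y$ and $F-\mathbb EF\le-y$ has probability at most $\exp(-2y^2/\ell)$. The lower tail forces $\mathbb EF\le\sum_i\gamma^{i-1}q_i+O(\ell^{3/4})$. The upper tail then gives the claim. ∎

A *plan* consists of a starting slack $z_0\in[p,\delta)$ and a piecewise continuous function $q:[0,\tau_1]\to(0,1/2]$. Its slack $z(\tau)$ and growth $g(\tau)$ are defined by
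$$z'=z-q,\quad z(0)=z_0,\qquad g'=R-1+h(q),\quad g(0)=0 .$$
We realize a plan by taking $\ell=\lfloor\tau_1T\rfloor$ and $q_i=q(i/T)$, with $T\to\infty$. In an $r$-good window with $r<R$, uniformly in $t\le\ell$,
$$\sigma(t)-\kappa(t)\ge T\bigl[g(t/T)-(R-r)\tau_1-o(1)\bigr]. \tag{8}$$
Suppose that $B_{a-1}\ge z_0-o(1)$. By (3), a node of $\mathcal U$ with window cost at most $\sum_i\gamma^{i-1}q_i+o(T)$ has slack at least
$$\exp(\tau_1)\Bigl(z_0-\int_0^{\tau_1}\exp(-\tau)\,q(\tau)\,d\tau\Bigr)-o(1)=z(\tau_1)-o(1). \tag{9}$$

We will mainly use the choices $q=\phi'(\beta_\pm(z))$. For $q=\phi'(\beta)=1/(1+2^\beta)$ we have $1-h(q)=\phi(\beta)-\beta q$, so (4) gives
$$g'=-\beta_\pm(z)\,z' . \tag{10}$$
By strict concavity, $\phi'(\beta_+(z))<z<\phi'(\beta_-(z))$. Thus the slack *climbs* under $\beta_+$ and *descends* under $\beta_-$. In both cases it crosses any compact subinterval of $(0,\delta)$ in finite time.

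**Lemma 5.** *Let $(\log n)/T\to\theta\in(0,\infty)$. Assume (1) and $M\le\log^3n$. Suppose that a plan satisfies $I(z_0)-\min g<\theta$. Then, for every $\eta>0$, w.h.p. at least*
$$2^{T(\theta-I(z_0)+g(\tau_1)-\eta)}$$
*distinct nodes attain a slack of at least $z(\tau_1)-\eta$.*

*Proof.* Take $r<R$ such that $\eta'=(R-r)\tau_1$ is smaller than both $\eta$ and $\theta-I(z_0)+\min g$. Lemma 3 gives $\nu=2^{T(\theta-o(1))}$ disjoint $r$-good windows of length $\ell'=\lceil T^2\rceil$.

In each window, let $N$ be the count of Lemma 4(a) for the first $\ell$ positions and the set (7). Let $Y=N$ if
$$\frac1T\sum_{i=1}^{\ell'}\gamma^{i-1}e_{a+i-1}\ge z_0-\gamma^{\ell'},$$
and let $Y=0$ otherwise. This noise event is independent of $N$. By Lemma 1, its probability is at least $2^{-T(I(z_0)+o(1))}$. Lemma 4(a) and (8) give
$$\mathbb EY\ge2^{T(g(\tau_1)-I(z_0)-\eta'-o(1))},\qquad
\frac{\mathbb EY^2}{(\mathbb EY)^2}\le2^{T(I(z_0)-\min g+\eta'+o(1))}=o(\nu).$$

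The variables $Y$ of disjoint windows are independent. By Chebyshev's inequality, the sum of $Y/\mathbb EY$ over the windows is at least $\nu/2$ w.h.p. Nodes from different windows are distinct, since their first $1$ is in different positions. Their slacks are bounded below by (9). ∎

*Proof of the converse statements in Theorem 1.*

**Case $0<\theta\le\theta^*$.** We may assume $\log L=O(T)$. By (F1), we may then assume $M\le\log^3n$. Fix $b$ with $J(b)<\theta$. Start at a minimizer $z_0$ in the definition of $J(b)$, climb to $b$, and descend to $2\eta$. By (10),
$$I(z_0)-\min g=J(b),\qquad g(\tau_1)-I(z_0)=K(b)-K(2\eta)-J(b).$$
By Lemma 5, w.h.p. at least $2^{T(\theta+K(b)-J(b)-K(2\eta)-\eta)}$ nodes have positive slack. By (F1), $P_e\to1$ for any smaller $L$. Let $\eta\downarrow0$ and take the supremum over $b$.

**Case $\theta=0$, $T=o(n)$.** Start at $z_0=p$ and descend to $2\eta$. Here $g'$ is bounded below by a positive constant. So for $r<R$ close enough to $R$, every $r$-good window has $\sigma(t)\ge\kappa(t)$ for $t\le\ell$.

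Lemma 3 gives an $r$-good window of length $\lceil\sqrt{nT}\rceil$. For this window, Chebyshev's inequality gives $B_{a-1}\ge p-o(1)$ w.h.p. Apply Lemma 4(b) to its first $\ell$ positions, with $y=T^{2/3}$. By (8)–(10), w.h.p. at least
$$2^{T(K(p)-K(2\eta)-(R-r)\tau_1-o(1))}$$
nodes have positive slack. Let $r\uparrow R$ and $\eta\downarrow0$. This completes (ii) and (iii).

For (i), we have $T=O(\log n)$. It suffices to find, w.h.p., a node with slack above $1$. Passing to subsequences leaves three cases.

**Case $\theta^*<\theta<\infty$, $M\le\log^3n$.** Start at a minimizer $z_0$ for $J(\delta-\eta)$ and climb to $\delta-\eta$. Next use $q=p/2$ until $z=\delta+\eta$. This takes time $O(\eta)$ and changes $g$ by $O(\eta)$. Finally, use $q=\delta$, for which $g'=0$, until $z=2$. For small $\eta$,
$$I(z_0)-\min g\le\theta^*+O(\eta)<\theta,$$
and Lemma 5 provides the node.

**Case $\theta=\infty$, $M\le\log^3n$.** Lemma 3 gives $n^{1-o(1)}$ disjoint windows of length $\ell=\lceil T\rceil$ that start at branching times. In each, choose a bit $j$ arriving at the start. With probability $(p/2)^\ell=n^{-o(1)}$, we have $G_{tj}=e_t=1$ throughout the window. These events are independent, so one of them occurs w.h.p. By (3), the node whose only $1$ is in position $j$ then has slack at least
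$$\gamma^{-\ell}(1-\gamma^\ell)\ge\exp(1)-1>1.$$

**Case $M>\log^3n$.** Let $M$ bits arrive at time $a$, and put $\ell=\lceil\log^2n\rceil$. By (1), the window of length $2\ell$ starting at $a$ fits in the block. W.h.p. the corresponding $2\ell\times M$ submatrix of $G$ has full row rank. Then some node supported on these $M$ bits has window cost zero. W.h.p. the first $\ell$ positions contain a channel error, so $B_{a-1}\ge\gamma^\ell/T$. By (3), the slack of this node is at least $\gamma^{-\ell}/T\ge\exp(\ell/T)/T>1$. ∎

We can now optimize the discount factor.

**Theorem 2.** *The least computational limit over all tree structures and all $\gamma\in(0,1]$ is*
$$L_n=n^{A(R)+o(1)},\qquad A(R)=\min_{0<\theta\le\theta^*}\frac{\Gamma(\theta)}{\theta}>1 .$$
*Let $V=p(1-p)\log^2\frac{1-p}p$, and let $K_C>0$ be the value of $K(p)$ at $R=C$. As $R\uparrow C$,*
$$\theta^*\sim\frac{(C-R)^2}{V\ln2},\qquad A(R)\sim\frac{K_CV\ln2}{(C-R)^2}.$$

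*Proof.* The minimum exists and exceeds $1$, because $\Gamma$ is continuous and $\Gamma(\theta)\ge\theta+K(p)$. The upper bound on $L_n$ follows from Theorem 1(ii) with $\gamma=1-\theta/\log n$.

For the lower bound, pass to a subsequence on which $(1-\gamma)\log n$ and $n(1-\gamma)$ converge in $[0,\infty]$. If $n(1-\gamma)\to\infty$, Theorem 1 applies. When $\theta=0$, it gives a superpolynomial limit.

Otherwise, all weights are bounded below by a positive constant. Put $t_0=\lfloor(1-R/2)n\rfloor$. For some $c>0$, w.h.p. $D-d_{t_0}(0)>cn$. By (1), $s(t_0)=\Omega(n)$, so some interval in $[1,t_0]$ of length at most $cn$ contains $\Omega(n)$ arrivals. Every node supported on those bits has $d_t<D$ at the end of the interval. Hence $L=2^{\Omega(n)}$ by (F1).

As $R\uparrow C$, we have $\delta\downarrow p$ and eventually $\alpha<\beta_+$ on $[p,\delta]$. Then $\theta^*=I(\delta)$. Taylor expansions give
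$$\alpha(z)\sim\frac{2(z-p)}{p(1-p)\ln2},\qquad C-R\sim(\delta-p)\log\frac{1-p}p,$$
which yield the formula for $\theta^*$. Finally, $K(p)\le\Gamma(\theta)\le\theta^*+K(\delta)$, and both bounds tend to $K_C$. Thus $A(R)\sim K_C/\theta^*$. ∎

The optimization of the decoding measure is left open in [3]. The next result shows that, among weighted Hamming costs, it can improve the degree near capacity by at most a constant factor.

**Theorem 3.** *There is a constant $c>0$, depending only on $p$, such that the following holds for all $R<C$ close enough to $C$. Let the weights $w_1,\dots,w_n$ be arbitrary positive numbers, which may depend on $n$ but not on $G$ or the channel output. If $P_e\to0$ for some sequence of tree structures, then*
$$\liminf_{n\to\infty}\frac{\log L}{\log n}\ge\frac c{(C-R)^2}.$$

*Proof.* Suppose that $\log L\le\mu:=c(C-R)^{-2}\log n$ along a subsequence. Then $M\le\mu$ by (F1). Put $W_t=\sum_{i>t}w_i$. We will use the fact that a random variable in $[0,W]$ with mean at least $(x+y)W$, where $x,y\ge0$, exceeds $xW$ with probability at least $y$. The constants $c_1,c_2,c_3$ below depend only on $p$.

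We first show that the weights must decay. Suppose that $s(t')-s(t)>\mu$ and $W_t-W_{t'}\le pW_t/2$. More than $L$ nodes at time $t'$ follow the correct path through time $t$, and each has $d_{t'}\le d_t(0)+pW_t/2$. This bound is below $D$ with probability at least $p/2$, so $P_e\ge p/2$. Hence no such pair $t,t'$ exists for large $n$. Now cut any time interval greedily into pieces containing more than $\mu$ and at most $2\mu$ arrivals. This gives, for all $t<t'$,
$$W_{t'}\le(1-p/2)^{\lfloor(s(t')-s(t))/(2\mu)\rfloor}\,W_t . \tag{11}$$

Next we show that this decay causes errors. Put $r=2R-C$, which we may assume is at least $C/2$. Define $q\in(p,1/2)$ by $1-h(q)=r$. Then $\zeta:=q-p\le c_1(C-R)$.

Lemma 3 gives $n^{1-o(1)}$ disjoint $r$-good windows of length $\ell=\lceil\log^{3/2}n\rceil$. Consider one that starts at $a$, and put $W=W_{a-1}$. By (11), its first $\ell_1=\lceil c_2\mu\rceil$ positions carry weight at least $W/2$. The positions after the window carry weight $o(W)$.

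Apply Lemma 4(a) with $q_i=q$ and
$$\mathcal E=\Bigl\{\xi:\sum_iw_{a+i-1}\xi_i\le(q+\zeta)W\Bigr\}.$$
Markov's inequality gives $Q(\mathcal E)\ge\zeta$, and $\sigma(t)\ge rt=\kappa(t)$. So some node has its pattern in $\mathcal E$ with probability at least $2^{-O(\sqrt\ell)}=n^{-o(1)}$, independently of $e$.

Now consider the event that the weighted noise in the window exceeds $(q+2\zeta)W$. If the first $\ell_1$ noise bits had parameter $p+8\zeta$, the weighted noise would have mean at least $(q+3\zeta-o(1))W$. The event would then have probability at least $\zeta/2$. By the Cauchy–Schwarz inequality, its true probability is at least
$$\frac{\zeta^2}4\Bigl(1+\frac{64\zeta^2}{p(1-p)}\Bigr)^{-\ell_1}\ge n^{-c_3c-o(1)}.$$

Take $c=1/(2c_3)$. The windows are independent, so w.h.p. both events occur in one of them. Every completion of the resulting node costs less than $D$. Hence $P_e\to1$, a contradiction. ∎

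Finally, we treat $\gamma=1$, for which every returned message is a maximum-likelihood decision. Define
$$R_0=C,\qquad R_{m+1}=R_m+p\log\bigl(2^{1-R_m}-1\bigr).$$
Equivalently, $R_{m+1}=R_m-p\psi_m$, where $\phi(\psi_m)=R_m$.

Put $\psi^*=\log\frac{1-p}p$. The function $\phi(\beta)-p\beta$ increases from $0$ to $C$ on $[0,\psi^*]$. By induction, $0<\psi_m<\psi^*$ and $0<R_{m+1}<R_m$. The only possible limit of $R_m$ is $0$.

**Theorem 4.** *Without a discount, the least computational limit over all tree structures satisfies*
$$\frac1n\log L_n(1)\to\lambda(R):=\max_{m\ge1}\frac{R-R_m}m>0 .$$

*Proof.* For achievability, fix $\lambda>\lambda(R)$ and let
$$\Phi(v)=\min_{m\ge0}\,(m\lambda+R_mv),\qquad
s(t)=\min\bigl\{k,\lceil n\Phi(1)-n\Phi(1-t/n)\rceil\bigr\}.$$
The function $\Phi$ is strictly increasing, with $\Phi(0)=0$ and $\Phi(1)>R$. So $s$ is a tree structure for large $n$. Condition on a noise sequence with $\sum_{i\ge a}e_i\le p(n-a+1)+n^{2/3}$ for all $a$, which holds w.h.p.

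Let bit $j$ arrive at time $a\le t$, and put $v=(n-a+1)/n$ and $v'=(n-t)/n$. Consider the nodes at time $t$ whose first $1$ is in position $j$ and which satisfy $d_{t-1}\le D$. For $0\le\beta\le\psi^*$, Chernoff's bound shows that their expected number is at most
$$2^{\,s(t)-s(a-1)+n[p\beta v-(v-v')\phi(\beta)]+o(n)}. \tag{12}$$
Let $m$ attain $\Phi(v')$. Then
$$\Phi(v)-\Phi(v')\le\lambda+R_{m+1}v-R_mv'=\lambda+(v-v')\phi(\psi_m)-p\psi_mv .$$
With $\beta=\psi_m$, the bound (12) is therefore at most $2^{\lambda n+o(n)}$.

For $t=n$, take $\beta=\psi^*$ instead. Since $s(a-1)<k$, we have $s(a-1)\ge n\Phi(1)-nCv$. So (12) is at most $2^{k-n\Phi(1)+o(n)}$, which is exponentially small. Summing over $j$ and $t$, and applying Markov's inequality and (F2), proves achievability.

For the converse, suppose that $L\le2^{\lambda n}$ and $P_e\le\epsilon$. We show by induction on $m$ that, uniformly in $t$,
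$$k-s(t)\le R_m(n-t)+m\lambda n+o(n). \tag{13}$$
The last $k-s(t)$ message bits affect only the last $n-t$ outputs. So the case $m=0$ follows from the strong converse [16, Theorem 5.8.5], after revealing the first $s(t)$ bits to the receiver.

Assume (13) for $m$. Put $q=\phi'(\psi_m)\in(p,1/2)$ and $r=1-h(q)=R_m-q\psi_m$. Fix $\eta>0$ and let
$$t'=t+\max\{0,\lfloor(p/q)(n-t)-\eta n\rfloor\}.$$
We claim that, for large $n$ and all $t$,
$$s(t')-s(t)\le r(t'-t)+(\lambda+\eta)n. \tag{14}$$

Suppose not. Let $a-1$ minimize $s(i)-ri$ over $t\le i\le t'$, and put $\ell=t'-a+1\ge1$. The window $\{a,\dots,t'\}$ is $r$-good, and $\sigma(\ell)-r\ell>(\lambda+\eta)n$. Since $q>p$, it also satisfies $q\ell\le p(n-a+1)-q\eta n$.

Apply Lemma 4(b) with $q_i=q$ and $y=n^{2/3}$. W.h.p. more than $L$ nodes have window cost at most
$$q\ell+o(n)<\sum_{i\ge a}e_i .$$
By (F1), this contradicts $P_e\le\epsilon$, which proves (14).

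Add (14) to (13) at $t'$, and use $q(t'-t)=p(n-t)+O(\eta n)$. This gives
$$k-s(t)\le(R_m-p\psi_m)(n-t)+(m+1)\lambda n+O(\eta n).$$
Since $\eta$ is arbitrary, (13) holds for $m+1$. At $t=0$, (13) gives $\lambda\ge(R-R_m)/m$ for every $m\ge1$. ∎

## IV. Numerical Evaluations

Table I evaluates the formulas at $R=1/2$, by quadrature and by iterating the recursion for $R_m$. The first two channels are those considered in [3].

| | $p=0.02$ | $p=0.03$ | $p=0.05$ | $p=0.10$ |
|---|---|---|---|---|
| Capacity $C$ | 0.859 | 0.806 | 0.714 | 0.531 |
| Exponent $\lambda(R)$ without discount | 0.0108 | 0.0171 | 0.0322 | 0.107 |
| Threshold $\theta^*$ | 0.250 | 0.171 | 0.077 | 0.00155 |
| Degree $A(R)$ with the best discount | 1.14 | 1.32 | 2.42 | 120 |

*Table I. Approximate values of the asymptotic constants at rate $1/2$.*

For $p=0.03$, the discount lowers the least limit from about $2^{0.017n}$ to about $n^{1.32}$. The last column shows how quickly the degree grows near capacity.

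These are asymptotic values and are not predictions for $n=128$. The choice $\gamma=0.9992$ in [3] has $T=1250$, which exceeds that blocklength, whereas the asymptotic optimum has $T=\Theta(\log n)$.

## V. Conclusion

For random linear tree codes on the BSC, we determined the leading order of the logarithm of the least computational limit of the discounted stack decoder. A discount with $1-\gamma$ of order $1/\log n$ makes the limit polynomial at every rate below capacity. With such a discount, irregular branching does not improve the degree. Near capacity, other positive weights improve the degree needed for vanishing error probability by at most a constant factor.

Some cases remain open. At $\theta=\theta^*$ we proved only a lower bound. For $0<1-\gamma=O(1/n)$ we showed that the limit is at least exponential, without finding its exponent. The best constant over all weight sequences is also unknown, as is the extension to channels with soft outputs.
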